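\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\Pb}{\overline{\mathbb{P}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Limits of Structural Amplification in Imitating UAV Swarms With Randomly Placed Byzantine Attackers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an unmanned aerial vehicle (UAV) swarm whose normal members imitate their neighbors by death-birth updating without selection, independent Byzantine attackers push the expected misinformation ratio above one half exactly when their attack probability exceeds one half. Weak selection for honest reporting moves this majority-flip threshold, and Ren et al.\ observed in simulations that the communication graph slightly amplifies the effect of selection. This paper determines, up to polylogarithmic factors, how far the graph can amplify the first-order shift of the threshold. Let $\varepsilon$ be the sensing error and $\beta$ the malicious ratio, with attackers placed independently at random. For small $\varepsilon$ and $\beta$, the largest ratio of the shift to its mean-field value is $\widetilde\Theta(\min\{\varepsilon^{-1/4},\beta^{-1/2}\})$ over large connected regular graphs and $\widetilde\Theta(\min\{\varepsilon^{-1/3},\beta^{-1}\})$ over all large connected simple graphs. The first rate is attained at every fixed degree $k\ge3$. The upper bounds follow from an inequality between the collisions of two random walks and the range of one. The matching topologies are expanders with long loaded paths attached. For selection intensity $\alpha$ up to a small multiple of $\varepsilon^2$, the best topologies in the two classes withstand always-flipping attackers up to $\beta=\widetilde\Theta(\alpha\varepsilon^{-1/4})$ and $\beta=\widetilde\Theta(\alpha\varepsilon^{-1/3})$, whereas the mean-field limit is $\beta=\Theta(\alpha)$.
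\end{abstract}

\section{Introduction}
Cooperative sensing lets a swarm of unmanned aerial vehicles (UAVs) combine many unreliable observations. When the UAVs also imitate one another, a compromised node does more harm than its own reports would suggest, because normal nodes copy its behavior and pass it on. A basic measure of resilience is the strongest attack under which most normal UAVs remain honest.

Ren et al.\ \cite{Ren} studied this question with an evolutionary game on the communication graph. Their parameters are the sensing error $\varepsilon$, the ratio $\beta$ of malicious to normal UAVs, the probability $P_a$ that an attacker flips its report, and the selection intensity $\alpha$. For $\alpha=0$ they showed, in the mean field, that the majority flips at $P_a=1/2$. They then computed the first-order mean-field correction in $\alpha$. In their simulations on random regular graphs, misinformation fell slightly faster with $\alpha$ than this correction predicts, an effect they called \emph{structural amplification}.

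These findings raise a design question. The designer of a swarm may choose the topology without knowing which UAVs will be compromised. Can this choice make weak selection much more protective than the mean field predicts, and where does the improvement end?

This paper answers the question at the majority-flip threshold. Let the \emph{amplification factor} $\cA(G)$ be the first-order shift of the threshold on a graph $G$, divided by the mean-field shift. Attackers are placed independently at random, and the misinformation ratio is averaged over their placement. Graphs are undirected, simple and connected, and $\widetilde\Theta$ hides powers of the logarithm of the amplification. The contributions are the following.
\begin{itemize}
\item An expansion of the stationary misinformation ratio on an arbitrary graph, with a remainder that is uniform in the graph and in its size (Proposition~\ref{prop:exp}).
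\item Upper bounds for all swarms of at least $1/\varepsilon$ UAVs. Up to one logarithm, $\cA(G)$ is at most $\min\{\varepsilon^{-1/4},\beta^{-1/2}\}$ on regular graphs and at most $\min\{\varepsilon^{-1/3},\beta^{-1}\}$ on all graphs (Theorem~\ref{thm:upper}).
\item Arbitrarily large topologies that attain both bounds up to polylogarithmic factors when $\varepsilon$ and $\beta$ are small. In the regular case any fixed degree $k\ge3$ suffices (Theorem~\ref{thm:lower}). In particular, structural amplification is unbounded.
\item Matching bounds on the tolerable malicious ratio for $\alpha$ up to a small multiple of $\varepsilon^2$ (Corollary~\ref{cor:beta}), and a proof that vertex-transitive graphs do not amplify when payoffs are additive and $\beta\to0$ (Proposition~\ref{prop:trans}).
\end{itemize}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} specifies the model. Section~\ref{sec:dyn} derives the threshold on a general graph. Section~\ref{sec:upper} proves the upper bounds, and Section~\ref{sec:lower} constructs the matching topologies. Section~\ref{sec:cons} draws consequences, and Section~\ref{sec:concl} concludes.

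\section{Related Work}\label{sec:related}
Three lines of work are relevant: Byzantine attacks on cooperative sensing, amplifiers of selection, and collisions of random walks.

Classical analyses of Byzantine detection treat the normal sensors as independent \cite{Marano,Abrardo}. Imitation among normal UAVs was modeled in \cite{Ren0,Ren}, the latter building on the opinion model of \cite{Lin}, and the approach is reviewed in \cite{Ren2}. The analysis in \cite{Ren} is mean-field, and the influence of topology is assessed by simulation on regular, random and scale-free graphs. The model, the threshold and the notion of structural amplification used here all come from that paper.

Death-birth (DB) updating on graphs was studied in \cite{Ohtsuki}. The reduction of weak selection to coalescing random walks is standard \cite{Chen,Allen17}, as is the description of stubborn agents through absorbed walks \cite{Yildiz}. Section~\ref{sec:dyn} adapts both. Work on DB amplifiers has mainly concerned the fixation of one mutant, without noise or attackers. Allen et al.\ \cite{Allen20} found the first amplifiers of weak selection in that setting and proved that regular graphs do not amplify at first order. Tkadlec et al.\ \cite{Tkadlec} showed that DB amplification of fixation is bounded and transient, and further amplifiers appear in \cite{Richter,Svoboda}. The threshold studied here behaves differently, since already cubic graphs amplify its shift without bound.

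Krishnapur and Peres \cite{KP} discovered that two walks on a comb collide only finitely often, although each is recurrent; see also \cite{BarlowPS}. That phenomenon is the idea behind the construction in Section~\ref{sec:lower}. Hutchcroft and Peres \cite{HP} used a last-collision decomposition to exclude it in reversible random graphs, and Lemma~\ref{lem:last} is a killed version of their decomposition. What is needed here is a quantitative comparison of collisions with range, valid from any starting law, together with graphs on which it is tight. The exponents then come from the exploration bounds of \cite{BF,BoczPS}.

\section{System Model and Game Formulation}\label{sec:model}
The swarm is a connected simple graph $G=(V,E)$ with $N\ge2$ vertices and degrees $d_v$. Put $W_{ij}=1/d_i$ if $j$ is a neighbor of $i$, and $W_{ij}=0$ otherwise. Throughout, $0<\varepsilon\le1/4$, $0<\beta\le1$ and $0\le\alpha\le1/2$.

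\textbf{Attackers.} As in the prior of \cite{Ren}, each UAV is malicious independently with probability $q=\beta/(1+\beta)$. The malicious set $B$ is drawn once, after $G$ is chosen.

\textbf{Strategies and reports.} A normal UAV holds a strategy $s_j=+1$ (report the sensed value) or $s_j=-1$ (report its opposite). In each round, every malicious UAV draws $s_j=-1$ with probability $P_a$ and $s_j=+1$ otherwise. Every UAV also draws $e_j=-1$ (a sensing error) with probability $\varepsilon$ and $e_j=+1$ otherwise. All draws are independent. The report of $j$ is correct exactly when $x_j=s_je_j$ equals $+1$.

\textbf{Payoffs and fitness.} The payoff of $j$ is $U_j=\sum_rW_{jr}\,u(s_j,x_jx_r)$, and its fitness is $1-\alpha+\alpha U_j$. The values $u(+,+)$, $u(+,-)$, $u(-,+)$, $u(-,-)$ are the payoffs $u_{ns},u_{nd},u_{ms},u_{md}\in[0,1]$ of \cite{Ren}. Write
\begin{equation}\label{eq:payoff}
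u(s,y)=u_0+\delta s+\kappa y+\omega sy .
\end{equation}
Of the payoff ordering in \cite{Ren}, only the preference for honesty is needed: $u_{ns}>u_{ms}$ and $u_{nd}>u_{md}$, or equivalently $\delta>|\omega|$. Payoffs with $\omega=0$ are called additive. Those simulated in \cite{Ren} have $\delta=0.1$ and $\omega=0$.

\textbf{Update rule.} In each round a uniformly chosen normal UAV $i$ selects a neighbor $J$ with probability proportional to fitness. It becomes honest if the report of $J$ agrees with its own perception, and misleading otherwise. Its new strategy is therefore $e_ix_J$.

\textbf{Misinformation ratio.} Given $B$, the normal strategies form an irreducible Markov chain. Under its stationary law, averaged over $B$, define
\[
p_m=\frac1N\sum_i\PP(s_i=-1\mid i\notin B).
\]
The majority is said to be flipped when $p_m>1/2$.

Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on the payoffs and, for the graphs of Section~\ref{sec:lower}, on the fixed degree $k$. Set
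\[
c=(1-2\varepsilon)^2,\qquad \lambda=1/c-1\in[4\varepsilon,12\varepsilon],\qquad b=1-2P_a .
\]

\section{Stationary State and Majority-Flip Threshold on a Graph}\label{sec:dyn}
This section expresses the effects of the attackers and of selection through random walks, and defines the amplification factor from their ratio.

\subsection{Dual Random Walks}
Let $X$ be the continuous-time simple random walk on $G$ with jump rate $1$. It \emph{dies} at the time $\zeta$ when it first visits $B$ or an independent clock of rate $\lambda$ rings, whichever comes first. Under $\Pb$ and $\Eb$, the starting vertex is uniform and $B$ is conditioned not to contain it.

For $j\ne l$, start independent walks at $j$ and $l$, and let $D_{jl}$ be the probability, given $B$, that one of them dies before they meet. Put $D_{jj}=0$. For distinct normal $j,l$, conditioning on the first event gives
\begin{equation}\label{eq:D}
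(2+2\lambda)D_{jl}=2\lambda+\sum_rW_{jr}D_{rl}+\sum_rW_{lr}D_{jr}.
\end{equation}
Define
\begin{equation}\label{eq:defs}
h_v=\sum_{j,l}W_{vj}W_{vl}D_{jl}\in[0,1],\qquad
\cH=\Eb\int_0^\zeta h_{X_t}\,dt,\qquad
\cI=\Pb(X_\zeta\in B).
\end{equation}
The walk traces a strategy back through successive imitations. Thus $\cI$ is the influence of the attackers. The quantity $h_v$ is the diversity among the neighbors of $v$, on which selection acts.

Let $R$ be the number of distinct vertices visited before time $\zeta$. Each newly reached vertex is malicious with probability $q$ and adds one to $R$ otherwise. Hence
\begin{equation}\label{eq:IR}
\cI=\beta\,(\Eb R-1).
\end{equation}
The first jump alone gives $\cI\ge cq\ge\beta/8$.

\subsection{Weak-Selection Expansion}
\begin{proposition}[Uniform expansion]\label{prop:exp}
There is a number $\Phi$, independent of $\alpha$ and $P_a$, such that $|\Phi-\delta\cH|\le|\omega|(\cH+1)$ and
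\begin{equation}\label{eq:exp}
1-2p_m=b\,\cI+\alpha\Phi+O\!\left(\frac{\alpha(\alpha+\beta|b|)}{\varepsilon^2}\right).
\end{equation}
\end{proposition}
\begin{proof}
Fix $B$ and let $m_i=\E s_i$ in the stationary state, so that $m_i=b$ on $B$. Given all strategies and sensing errors, UAV $i$ selects $j$ with probability $W_{ij}[1+\alpha\sum_lW_{il}(U_j-U_l)+O(\alpha^2)]$. Stationarity gives $m_i=\E[e_ix_J]$ for $i\notin B$. Dividing by $c$,
\[
(1+\lambda)m_i-(Wm)_i=\alpha\varphi_i+O(\alpha^2),\qquad
\varphi_i=\frac1c\sum_{j\ne l}W_{ij}W_{il}\,\E[e_i(x_j-x_l)U_j].
\]
Solving this linear system with the killed walk yields
\begin{equation}\label{eq:m}
m_i=b\,\PP_i(X_\zeta\in B)+\alpha\,\E_i\int_0^\zeta\varphi_{X_t}\,dt+O(\alpha^2/\varepsilon).
\end{equation}

\emph{The value $\varphi^0$ of $\varphi$ at $\alpha=b=0$.} Let $C_{jl}=\E s_js_l$. By stationarity $1-C$ satisfies \eqref{eq:D}, and it has the same boundary values as $D$. Therefore $C=1-D$, and $D_{jl}=\E|s_j-s_l|$. The stationary law is invariant under $s\mapsto-s$, so the terms $u_0$ and $\kappa$ of \eqref{eq:payoff} contribute nothing. The $\delta$ term contributes $\delta h_i$, because $\E[e_i(x_j-x_l)s_j]=cD_{jl}$. For the $\omega$ term, let $r$ be a neighbor of $j$. Then
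\[
\E[e_i(x_j-x_l)s_jx_jx_r]=
\begin{cases}
cC_{jr}-c^2C_{lr},& r\notin\{i,l\},\\
cC_{jr}-cC_{lr},& r=l,\\
C_{jr}-cC_{lr},& r=i.
\end{cases}
\]
Each expression is within $1-c$ of $c(C_{jr}-C_{lr})$, and $|C_{jr}-C_{lr}|\le D_{jl}$. Thus $|\varphi_i^0-\delta h_i|\le|\omega|(h_i+\lambda)$. Set $\Phi=\Eb\int_0^\zeta\varphi^0_{X_t}dt$. The stated bound on $\Phi$ follows from $\lambda\Eb\zeta\le1$.

\emph{Replacing $\varphi$ by $\varphi^0$.} Given the normal strategies, the new strategy of $i$ has mean $c\sum_jW_{ij}s_j+O(\alpha)$, where $s_j$ is read as $b$ for $j\in B$. Run the chains with parameters $(\alpha,b)$ and $(0,0)$ together, updating the same UAV and coupling its two new strategies maximally. In a stationary law of the pair, let $\Delta_i$ be the probability of disagreement at $i$, with $\Delta_i=|b|/2$ on $B$. Entrywise,
\[
\Delta\le cW\Delta+O(\alpha)+|b|\one_B .
\]
Iterating shows that the average of each $\Delta_i$ over $B$ is $O((\alpha+\beta|b|)/\varepsilon)$. Now $\varphi_i$ is an average, with weights independent of $B$, of expectations of bounded functions of three strategies. So the same bound holds for the average of $\one_{\{i\notin B\}}|\varphi_i-\varphi_i^0|$. The occupation measure in \eqref{eq:m} is dominated by that of the walk killed only by its clock, which does not depend on $B$ and has mass $1/\lambda$. Averaging \eqref{eq:m} over $i$ and $B$ proves \eqref{eq:exp}.
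\end{proof}

\subsection{Amplification Factor}
At $\alpha=0$, \eqref{eq:exp} recovers the threshold $P_a=1/2$ of \cite{Ren} on every graph. For small $\alpha$, continuity gives a value $P_a^*$ at which $p_m=1/2$. Since $\Phi=O(1/\varepsilon)$ and $\cI\ge\beta/8$, any such value has $|b|\cI=O(\alpha/\varepsilon)$ once $\alpha/\varepsilon^2$ is below a constant. Substituting this into the remainder of \eqref{eq:exp},
\begin{equation}\label{eq:A}
P_a^*=\frac12+\frac{\alpha\delta}{2q}\Big(\cA(G)+O(\alpha/\varepsilon^3)\Big),\qquad
\cA(G):=\frac{q\,\Phi}{\delta\,\cI}.
\end{equation}
The mean-field correction of \cite[Proposition~1]{Ren} equals $-c\delta/2$ at misinformation ratio $1/2$, which gives the mean-field threshold $\frac12+\frac{\alpha\delta}{2q}+O(\alpha^2)$. Hence $\cA(G)$ is the factor by which $G$ multiplies the mean-field shift.

The two graph classes are treated together through an index $z$, with $z=2$ for regular graphs and $z=3$ for all graphs. Put $\ell_z=\min\{\varepsilon^{-1/z},\beta^{-1}\}$ and $\Lambda_z=\ell_z^{(z-1)/2}$, that is,
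\[
\Lambda_2=\min\{\varepsilon^{-1/4},\beta^{-1/2}\},\qquad
\Lambda_3=\min\{\varepsilon^{-1/3},\beta^{-1}\}.
\]

\section{Upper Bounds on Structural Amplification}\label{sec:upper}
By \eqref{eq:IR} and \eqref{eq:A}, a good topology must keep the range of one walk small while letting two walks avoid each other. This section bounds the extent to which both can happen.

\subsection{Collisions Versus Range}
Fix $B$, and let $p^B_t(x,v)=\PP_x(X_t=v,\ t<\zeta)$. On functions of pairs of normal vertices, with $W$ restricted to $V\setminus B$, define
\begin{equation}\label{eq:L}
\cL=(2+2\lambda)I-W\otimes I-I\otimes W,\qquad \cL^{-1}=\int_0^\infty p^B_t\otimes p^B_t\,dt .
\end{equation}
For $C=1-D$, equation \eqref{eq:D} says that $\cL C$ vanishes off the diagonal. At $(v,v)$ its value is
\begin{equation}\label{eq:nu}
\nu_v=2\lambda+2\sum_{j\in V}W_{vj}D_{vj}.
\end{equation}

\begin{lemma}[Last collision]\label{lem:last}
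For $x\notin B$, one has $\sum_{v\notin B}\nu_v\int_0^\infty p^B_t(x,v)^2dt=1$. Consequently, for every $Y\subseteq V$ and $s>0$,
\begin{equation}\label{eq:set}
\E_x\int_0^{\min\{s,\zeta\}}h_{X_t}\one_Y(X_t)\,dt\le\sqrt{s|Y|}.
\end{equation}
\end{lemma}
\begin{proof}
The identity is $C=\cL^{-1}(\cL C)$ evaluated at $(x,x)$. Since $D_{jl}=\E|s_j-s_l|$ obeys the triangle inequality, $h_v\le\nu_v$. Also $h_v^2\le h_v$. So $\sum_v\int_0^\infty(h_vp^B_t(x,v))^2dt\le1$, and Cauchy--Schwarz on $Y\times[0,s]$ gives \eqref{eq:set}.
\end{proof}

The set $Y$ in \eqref{eq:set} is fixed, whereas the range of the walk is random. The next lemma passes from one to the other by grouping vertices according to the time of their discovery.

\begin{lemma}[Collision--range inequality]\label{lem:dyadic}
On every graph,
\[
\cH\le\Eb R+\sqrt{\Eb R}\sum_{s\in\{1,2,4,\dots\}}\sqrt{\Eb\big[\zeta\one_{\{\zeta>s\}}\big]} .
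\]
\end{lemma}
\begin{proof}
For $t<\zeta$, let $t'\le t$ be the time of the first visit to $X_t$. The times with $\lfloor t'\rfloor=\lfloor t\rfloor$ have total length at most $R$, so they contribute at most $\Eb R$.

For any other $t$, consider the smallest dyadic interval containing $t'$ and $t$. It provides $s\in\{1,2,4,\dots\}$ and an integer $a\ge1$ with
\[
(a-1)s\le t'<as\le t<(a+1)s .
\]
Fix $s$, and let $Y_a$ be the set of vertices first visited during $[(a-1)s,as)$. By the Markov property at time $as$ and \eqref{eq:set}, the times belonging to this $s$ contribute at most
\[
\Eb\sum_{a\ge1:\ as<\zeta}\sqrt{s|Y_a|}.
\]
The sum is empty unless $\zeta>s$, and it has at most $\zeta/s$ terms. The sets $Y_a$ in it are disjoint and have total size at most $R$. It is therefore at most $(R\,\zeta\one_{\{\zeta>s\}})^{1/2}$. Apply Cauchy--Schwarz to the expectation and sum over $s$.
\end{proof}

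\subsection{The Bound for Regular and General Topologies}
Let $\sigma_r$ be the time at which the unkilled walk has visited $r$ distinct vertices. There is an absolute constant $K$ such that, for every starting vertex and every $r\le N$,
\begin{equation}\label{eq:explore}
\E\sigma_r\le Kr^z ,
\end{equation}
with $z=3$ on all connected simple graphs and $z=2$ on the regular ones; see \cite{BF} and \cite[Theorems~1.7 and~1.8]{BoczPS}. These results count steps, and the expectation is the same in continuous time.

\begin{theorem}[Limit of amplification]\label{thm:upper}
Let $G$ be connected and simple with $N\ge1/\varepsilon$. Then $\cA(G)\lesssim\Lambda_3\log(2\Lambda_3)$. If $G$ is regular, of any degree, then $\cA(G)\lesssim\Lambda_2\log(2\Lambda_2)$.
\end{theorem}
\begin{proof}
\emph{Range.} Let $r=\lceil\ell_z\rceil$, so that $r+1\le N$. By \eqref{eq:explore}, $\sigma_{r+1}\le2K(r+1)^z$ with probability at least $1/2$. Since $\lambda\ell_z^z\le12$, the clock stays silent that long with probability $\gtrsim1$. Since $qr\le2$, one of the $r$ new vertices is malicious with probability $\gtrsim qr$. Thus $\cI\gtrsim q\ell_z$, and \eqref{eq:IR} gives
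\begin{equation}\label{eq:Rlow}
\cI/q\asymp\Eb R\gtrsim\ell_z .
\end{equation}

\emph{Lifetime.} The clock gives $\Eb\zeta^2\le2/\lambda^2$. For a second bound, restart the walk every $2Kr^z$ time units. This shows $\PP(\sigma_r>2Kr^zj)\le2^{-j}$ for integers $j$, so $\E\sigma_r^2\lesssim r^{2z}$ for all $r\le N$. Generate the types of new vertices in order of discovery from an infinite independent sequence, and let $\Gamma$ be the index of its first malicious entry. Then $\Gamma$ is geometric with mean $1/q$ and independent of the walk. If $\Gamma<N$, then $\zeta\le\sigma_{\Gamma+1}$. If $\Gamma\ge N$, the conditional second moment of $\zeta$ is at most $2/\lambda^2\le N^2\le\Gamma^{2z}$. Hence $\Eb\zeta^2\lesssim q^{-2z}$. Together the two bounds give $\Eb\zeta^2\lesssim\ell_z^{2z}$, and so
\[
\Eb\big[\zeta\one_{\{\zeta>s\}}\big]\lesssim\min\{\ell_z^{z},\ \ell_z^{2z}/s\}.
\]

The sum in Lemma~\ref{lem:dyadic} is therefore $O(\ell_z^{z/2}\log(2\ell_z))$. By Proposition~\ref{prop:exp} and \eqref{eq:Rlow},
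\[
\cA(G)\lesssim\frac{\cH+1}{\Eb R}\lesssim1+\frac{\ell_z^{z/2}\log(2\ell_z)}{\sqrt{\Eb R}}\lesssim\ell_z^{(z-1)/2}\log(2\ell_z).\qedhere
\]
\end{proof}

\section{Topologies That Attain the Bounds}\label{sec:lower}
The topologies consist of an expander, called the core, and many long paths attached to it, called handles. A single walk keeps returning to the core and discovers few vertices. Two walks rarely collide, because each spends most of its time in a handle and they seldom use the same one. The core therefore stays diverse at little cost in exposure to attackers.

\subsection{Construction}
Let $n$ be a large integer and $L=2^n$. For $z=2$, fix $k\ge3$ and put $w=1$ and $M=\lceil\sqrt L\rceil$. For $z=3$, put $k=3$, $w=L$ and $M=n^3$. In both cases let
\[
S=10\lceil wM^2/n\rceil,\qquad T=wL^2=L^z .
\]
For large $n$ these parameters satisfy
\begin{equation}\label{eq:par}
Mwn=o(S),\qquad S\lesssim MwL,\qquad S\lesssim Ln^5,\qquad M\le L/n .
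\end{equation}

\textbf{Core.} Take a bounded-degree expander $F$ on a set $V_0$ of $S$ vertices that becomes $k$-regular when a matching of at least $S/4$ new edges is added. For $k\ge4$, use a $(k-1)$-regular expander and a perfect matching of its complement. For $k=3$, subdivide each edge of a cubic expander on $2S/5$ vertices once, and match the new vertices. Here an expander is a graph whose spectral gap is bounded below by a positive constant. Random regular graphs of fixed degree at least $3$ provide expanders of all large even orders \cite{Friedman}, and one subdivision preserves the property. Writing $\bar f$ for the mean of $f$ over $V_0$,
\begin{equation}\label{eq:poinc}
\sum_{v\in V_0}(f(v)-\bar f)^2\lesssim\sum_{uv\in F}(f(u)-f(v))^2 .
\end{equation}

\textbf{Handles.} Add the matching, and replace $M$ of its edges by paths of length $2L$. Their $2M$ distinct endpoints are the \emph{ports}. The \emph{depth} of an inner path vertex is its distance along the path to the nearer port, a number between $1$ and $L$. The paths are loaded with pendant graphs.
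\begin{itemize}
\item For $z=2$, each inner path vertex receives its own copy of $K_{k+2}$, from which the edges of a $k$-vertex path and one disjoint edge have been deleted. It is joined to the $k-2$ vertices of degree $k-1$ in that copy. The resulting graph is $k$-regular.
\item For $z=3$, each path vertex of depth $2^r$, $0\le r\le n$, is made a vertex of its own clique of order $\lceil\sqrt{L2^r}\rceil$.
\end{itemize}
Pendant vertices inherit the depth of their path vertex. A \emph{handle} consists of the inner vertices of one path together with their pendant graphs. Call the whole graph $G_0$, and let $N_0$ be its order.

In both cases, the vertices of depth at most $\ell$ in a handle have total degree $\asymp w\ell$ for $1\le\ell\le L$. Each handle has $O(L)$ vertices, all degrees are $O(w)$, and core vertices have degree $k$. Since $N_0\lesssim S+ML$,
\begin{equation}\label{eq:gain}
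SL/N_0\gtrsim L^{(z-1)/2}/n .
\end{equation}

\subsection{Estimates for One Walk}
On $G_0$, let $P_t=e^{-t(I-W)}$, with entries $p_t(u,v)$. Use the inner product $\langle f,g\rangle=\sum_vd_vf(v)g(v)$ and its norm. Put $\cE(f)=\sum_{uv\in E}(f(u)-f(v))^2$ and $\cE_\gamma(f)=\cE(f)+\gamma\|f\|^2$. As $\cE_\gamma$ is the quadratic form of $(1+\gamma)I-W$,
\begin{equation}\label{eq:var}
\int_0^\infty e^{-\gamma t}\langle g,P_tg\rangle\,dt=\sup_{f\ne0}\frac{\langle f,g\rangle^2}{\cE_\gamma(f)} .
\end{equation}
Let $\rho(t)=S^{-1}\sum_{u,v\in V_0}p_t(u,v)$. An \emph{entry} is a jump from a port into a handle.

\begin{lemma}\label{lem:one}
The unkilled walk on $G_0$ has the following properties.
\begin{enumerate}
\item[(i)] $\rho(t)\lesssim S/(M\sqrt{w\min\{t,T\}})$ for $t\ge w$.
\item[(ii)] For $M\le\ell\le L$ and any start, the expected number of entries by time $w\ell^2$ is $O(\ell)$.
\item[(iii)] From a vertex in or adjacent to $V_0$, the time $\xi$ needed to reach depth $L$ has mean $O(T)$.
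\end{enumerate}
\end{lemma}
\begin{proof}
Let $1\le\ell\le L$ and $\gamma=1/(w\ell^2)$. In each handle, choose a vertex $y$ that minimizes $|f|$ among those of depth at most $\ell$. Then $w\ell f(y)^2$ is at most a constant times the contribution of that handle to $\|f\|^2$. A path of length $O(\ell)$ through the handle joins $y$ to a port $u$. So $(f(u)-f(y))^2$ is at most $O(\ell)$ times the contribution of the edges of that path to $\cE(f)$. Sum the inequality
\[
\bar f^2\le3f(y)^2+3(f(u)-f(y))^2+3(\bar f-f(u))^2
\]
over the $M$ handles and use \eqref{eq:poinc}. This gives
\begin{equation}\label{eq:mean}
\bar f^2\lesssim\frac{\ell}{M}\,\cE_\gamma(f).
\end{equation}

(i) By \eqref{eq:var} with $g=\one_{V_0}$, $\int_0^\infty e^{-\gamma t}\rho(t)dt\lesssim S\ell/M$. The function $\rho$ is nonincreasing by the spectral theorem, so $\rho(w\ell^2)\lesssim S/(Mw\ell)$. This is the claim for $w\le t\le T$, and monotonicity gives it for $t>T$.

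(ii) For $\ell\ge M$, \eqref{eq:poinc} and \eqref{eq:mean} give $f(u)^2\lesssim(\ell/M)\cE_\gamma(f)$ at each port $u$. By \eqref{eq:var}, a walk from $u$ spends expected time $O(\ell/M)$ at $u$ up to time $1/\gamma$. By the strong Markov property, so does a walk from any other vertex. Sum over the $2M$ ports.

(iii) Suppose that $f$ vanishes at depth $L$, and repeat the first argument with $y$ the midpoint of each path. This gives $\bar f^2\lesssim(L/M)\cE(f)$, and hence the same bound on $f(x)^2$ for $x$ in or adjacent to $V_0$. So the effective resistance from $x$ to depth $L$ is $O(L/M)$. By the commute-time identity \cite{LP}, the mean hitting time is at most this resistance times the total degree, which is $O(MwL)$.
\end{proof}

\subsection{Diversity in the Core}
From now on let $\gamma=1/(nT)$. Write $D^\gamma$, $h^\gamma$ and $\nu^\gamma$ for the quantities defined earlier, computed on $G_0$ with $B=\emptyset$ and clock rate $\gamma$. The sum $\sum_vd_v^2\nu^\gamma_v$ is the capacity of the diagonal for the pair of walks. The next proof shows that this capacity is at least of order $S$, and that the handles carry a negligible part of it.

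\begin{lemma}\label{lem:core}
For large $n$, $\sum_{v\in V_0}\nu_v^\gamma\gtrsim S$ and $\sum_{v\in V_0}h_v^\gamma\gtrsim S$.
\end{lemma}
\begin{proof}
Give the pair $(u,v)$ the weight $d_ud_v$. The operator $\cL$ of \eqref{eq:L}, with $\gamma$ in place of $\lambda$, is then self-adjoint and positive definite. For $C=1-D^\gamma$ one has $\langle C,\cL C\rangle=\sum_vd_v^2\nu_v^\gamma$.

\emph{Step 1: the total capacity.} The matrix $Q_t=(p_t(u,v))_{u,v\in V_0}$ is symmetric, with eigenvalues in $[0,1]$. Write it in an orthonormal basis of $\mathbb R^{V_0}$ whose first vector is constant. Its first diagonal entry is $\rho(t)$. Let $Q_t'$ be the complementary block. The nonnegativity of the $2\times2$ principal minors bounds the squared norm of the rest of the first row by $\operatorname{tr}Q_t'$. Also $\operatorname{tr}(Q_t'^2)\le\operatorname{tr}Q_t'$. Thus
\[
\sum_{u,v\in V_0}p_t(u,v)^2\le\rho(t)^2+3\operatorname{tr}Q_t' .
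\]
Each of the other $S-1$ basis vectors $g$ satisfies $\langle f,g\rangle^2\lesssim\cE(f)$ by \eqref{eq:poinc}. So \eqref{eq:var} gives $\int_0^\infty e^{-2\gamma t}\operatorname{tr}Q_t'\,dt\lesssim S$. By Lemma~\ref{lem:one}(i),
\[
\int_0^\infty e^{-2\gamma t}\rho(t)^2dt\lesssim w+\frac{S^2}{M^2w}\Big(\log\frac Tw+\frac1{\gamma T}\Big)\lesssim w+\frac{S^2n}{M^2w}\lesssim S .
\]
Let $\chi$ be the indicator of $\{(v,v):v\in V_0\}$. These estimates say that $\langle\chi,\cL^{-1}\chi\rangle\lesssim S$. Since $\langle\chi,C\rangle=k^2S$, Cauchy--Schwarz gives
\[
\sum_vd_v^2\nu_v^\gamma\ge\frac{\langle\chi,C\rangle^2}{\langle\chi,\cL^{-1}\chi\rangle}\gtrsim S .
\]

\emph{Step 2: the part carried by the handles.} Fix a handle and $\ell\in\{1,2,4,\dots,L\}$. Let $Y$ be the set of its vertices with depth in $[\ell,2\ell)$, and let $\mu=\sum_{v\in Y}d_v^2\nu_v^\gamma$. Let $\psi$ equal $\nu_v^\gamma$ at $(v,v)$ for $v\in Y$, and zero elsewhere. Then $0\le\psi\le\cL C$, and $\cL^{-1}$ preserves positivity. So $\cL^{-1}\psi\le C\le1$ and $\langle\psi,\cL^{-1}\psi\rangle\le\mu$.

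Let $f$ equal $\max\{0,\min\{j/\ell,\,1,\,3-j/\ell\}\}$ at depth $j$ of this handle, and zero elsewhere. Then $f=1$ on $Y$, $\cE(f)\le4/\ell$ and $\|f\|^2\lesssim w\ell$. Using $\gamma w\ell^2\le1$,
\[
\mu^2=\langle\psi,f\otimes f\rangle^2\le\mu\,\langle f\otimes f,\cL(f\otimes f)\rangle=2\mu\|f\|^2\cE_\gamma(f)\lesssim\mu w .
\]
Hence $\mu\lesssim w$. All handles together carry $O(Mwn)$, which is $o(S)$ by \eqref{eq:par}. With Step~1, this proves the first claim.

\emph{Step 3: from $\nu$ to $h$.} Sum \eqref{eq:nu} over $V_0$. The constant terms and the $2M$ edges leaving the core contribute $o(S)$. So the sum of $D^\gamma_{uv}$ over edges inside $V_0$ is $\gtrsim S$. For such an edge, \eqref{eq:D} gives $2D_{uv}^\gamma\le2\gamma+k(h_u^\gamma+h_v^\gamma)$. Summing over these edges proves the second claim.
\end{proof}

\subsection{Amplification in Large Swarms}
Choose an edge $xy$ on one of the $M$ paths of $G_0$. Take any number of copies of $G_0-xy$, arrange them cyclically, and join $x$ in each copy to $y$ in the next. The resulting graph $G$ is simple and connected, and it covers $G_0$. Thus degrees and depths are preserved, and a walk on $G$ projects to a walk on $G_0$.

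\begin{theorem}[Attainability]\label{thm:lower}
There is an absolute constant $K_0$ with the following property. Fix the payoffs, $z\in\{2,3\}$ and, if $z=2$, a degree $k\ge3$. Whenever $\Lambda_z$ is sufficiently large, there are arbitrarily large connected simple graphs $G$, $k$-regular if $z=2$, with
\[
\cA(G)\ge\frac{\Lambda_z}{(\log\Lambda_z)^{K_0}} .
\]
These graphs depend on $\varepsilon$ and $\beta$ only through $\Lambda_z$.
\end{theorem}
\begin{proof}
Use the graphs just described, with $n$ the largest integer such that $2^nn^6\le\ell_z$. Then $\ell_z\asymp Ln^6$, $q\le1/(Ln^6)$ and $\lambda T\le12$.

\emph{Step 1: range.} By gambler's ruin, an entry advances $j\le2L$ steps along the path before returning to its port with probability $1/j$. Pendant graphs do not affect this probability. By Lemma~\ref{lem:one}(ii) there are $O(L)$ entries by time $T$ on average. So the expected number of cores visited by that time is $O(1)$.

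If $z=2$, each entry visits $O(\sum_{j\le2L}1/j)=O(n)$ handle vertices on average before reaching a core. If $z=3$, the handles adjacent to one core have $O(ML)$ vertices in total. A handle containing the start adds $O(L)$. In both cases, from any start, the unkilled walk visits on average
\begin{equation}\label{eq:range}
O(Ln^5)\ \text{ distinct vertices by time }T .
\end{equation}

\emph{Step 2: influence of the attackers.} If $\ell_z=1/\beta$, then $\cI\le1\lesssim qLn^6$. If $\ell_z=\varepsilon^{-1/z}$, then $1/(\lambda T)\lesssim n^{6z}$. In that case, cut the lifetime of the clock into intervals of length $T$ and apply \eqref{eq:IR} and \eqref{eq:range}. Either way,
\begin{equation}\label{eq:Iup}
\cI\le qL\,n^{O(1)} .
\end{equation}

\emph{Step 3: diversity.} Let $B'$ be the set of malicious vertices of depth at least $L/2$. Compute $D'$ and $h'$ on $G$ with clock rate $\lambda$ and with $B'$ in place of $B$. Removing attackers delays death, so $h\ge h'$. We claim that for each core $V_0'$ of $G$,
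\begin{equation}\label{eq:hlow}
\sum_{v\in V_0'}\E h_v'\ge S\,n^{-O(1)} .
\end{equation}
Start unkilled walks at distinct neighbors $j,l$ of $v\in V_0'$, and let $\tau$ be the meeting time of their projections to $G_0$. The walks do not meet in $G$ before $\tau$. Identifying $j,l$ with their projections, $D_{jl}^\gamma=\E[1-e^{-2\gamma\tau}]$.

If $\ell_z=\varepsilon^{-1/z}$, concavity gives
\[
D_{jl}'\ge\E[1-e^{-2\lambda\tau}]\ge\min\{1,\lambda/\gamma\}D_{jl}^\gamma\ge n^{-O(1)}D_{jl}^\gamma .
\]
If $\ell_z=1/\beta$, let $\xi$ be the time at which the first walk reaches depth $L$. Then $D_{jl}^\gamma\le\PP(\xi<\tau)+2\gamma\E\xi$, and $2\gamma\E\xi=O(1/n)$ by Lemma~\ref{lem:one}(iii). By time $\xi$ that walk has visited at least $L/2$ vertices of depth at least $L/2$. Therefore
\[
\E D_{jl}'\ge\big(1-(1-q)^{L/2}\big)\big(D_{jl}^\gamma-O(1/n)\big),
\]
where the first factor is $\gtrsim n^{-6}$. In both cases Lemma~\ref{lem:core} gives \eqref{eq:hlow}.

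\emph{Step 4: time spent in the cores.} For a core vertex $v$, let $\mathcal G_v$ be the event that an unkilled walk from $v$ avoids $B$ and stays at depth less than $L/2$ until time $T/n^2$; core vertices count as depth $0$. By Lemma~\ref{lem:one}(ii) with $\ell=L/n$, the walk reaches depth $L/2$ by that time with probability $O(1/n)$. By \eqref{eq:range}, it meets $B$ with probability $O(qLn^5)=O(1/n)$. So $\PP(\mathcal G_v)\ge1/2$. This event involves only the types of vertices of depth less than $L/2$, and is thus independent of $h_v'$.

By reversibility, the probability of a trajectory from $x$ to $v$ is $d_v/d_x\gtrsim1/w$ times that of its reversal. In the definition of $\cH$, keep only the times $t\le T/n^2$ at which $X_t$ lies in a core. The clock survives to such times with probability $\gtrsim1$. There are $N/N_0$ cores, so \eqref{eq:hlow} and \eqref{eq:gain} give
\[
\cH\gtrsim\frac{T}{n^2Nw}\sum_{v\text{ in a core}}\PP(\mathcal G_v)\,\E h_v'
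\ge\frac{SL^2}{N_0}\,n^{-O(1)}\ge L^{(z+1)/2}\,n^{-O(1)} .
\]

In particular $\cH$ is large, so $\Phi\ge(\delta-|\omega|)\cH-|\omega|\gtrsim\cH$. With \eqref{eq:Iup}, this yields $\cA(G)\ge L^{(z-1)/2}n^{-O(1)}\ge\Lambda_z\,n^{-O(1)}$. Finally $n\asymp\log\Lambda_z$. All powers of $n$ above are absolute, and constant factors are absorbed when $n$ is large.
\end{proof}

\section{Consequences and Analysis}\label{sec:cons}

\subsection{Tolerable Malicious Ratio}
Against attackers that always flip, the first-order mean-field majority is lost once $q$ exceeds $\alpha\delta$. Because the remainder in \eqref{eq:exp} is uniform, the two theorems locate the best possible improvement for a range of $\alpha$ that does not shrink as the swarm grows.

\begin{corollary}[Always-flipping attackers]\label{cor:beta}
Let $P_a=1$. Put $\Lambda=\varepsilon^{-1/4}$ for the class of connected $k$-regular graphs, with $k\ge3$ fixed, and $\Lambda=\varepsilon^{-1/3}$ for the class of all connected simple graphs. There are constants $\alpha_0,K_1>0$ such that the following holds for all sufficiently small $\varepsilon$ and all $0<\alpha\le\alpha_0\varepsilon^2$.
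\begin{enumerate}
\item[(i)] Every graph in the class with $N\ge1/\varepsilon$ has $p_m>1/2$ whenever $\beta\ge K_1\alpha\Lambda\log\Lambda$.
\item[(ii)] There are arbitrarily large graphs in the class with $p_m<1/2$ for all $\beta\le\alpha\Lambda/(\log\Lambda)^{K_1}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Divide \eqref{eq:exp} by $\cI\ge\beta/8$ to obtain
\[
\frac{1-2p_m}{\cI}=-1+O(\alpha_0)+\frac\alpha q\big(\delta\cA(G)+O(\alpha_0)\big).
\]
Choose $\alpha_0$ so that both error terms are at most $1/2$ in absolute value. Part (i) follows from Theorem~\ref{thm:upper}, since $\Lambda_z\le\Lambda$. In part (ii), $\beta\le\varepsilon^{1/2}$ throughout the range, so $\Lambda_z=\Lambda$ and the same graphs from Theorem~\ref{thm:lower} serve for all such $\beta$.
\end{proof}

\subsection{Homogeneous Topologies}
The construction gives different roles to core and handle vertices. When all vertices look alike and attackers are rare, the graph can only weaken the mean-field shift.

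\begin{proposition}[No amplification under transitivity]\label{prop:trans}
Let $G$ be vertex-transitive and $\omega=0$. Let $\vartheta=\E c^{\tau^+}$, where $\tau^+$ is the number of steps that simple random walk takes to return to its start. Then
\[
\lim_{\beta\to0}\cA(G)=\frac{1-\vartheta/c^2}{1-\vartheta/c}<1 .
\]
\end{proposition}
\begin{proof}
By \eqref{eq:IR}, the limit is $\cH/(\Eb R-1)$ computed with $B=\emptyset$. Then $h_v=h$ and $\nu_v=\nu$ are constant, and $\cH=h/\lambda$. The killed walk makes $1/(1-c)$ visits in total on average, and $1/(1-\vartheta)$ to each vertex that it reaches. So $\Eb R=(1-\vartheta)/(1-c)$ and $\Eb R-1=(1-\vartheta/c)/\lambda$.

Let $p_t$ be the unkilled kernel. Lemma~\ref{lem:last} gives $1/\nu=\int_0^\infty e^{-2\lambda t}p_{2t}(v,v)dt=c/(2(1-\vartheta))$. Averaging \eqref{eq:D} over the edges gives $(1+\lambda)(\nu/2-\lambda)=\lambda+h$. Hence $h=1-\vartheta/c^2$.
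\end{proof}

For degree $10$, large girth and $\varepsilon=0.1$, the limit is about $0.96$. This does not conflict with the simulations of \cite{Ren}, which measure the slope of the misinformation ratio at $P_a=1$ and $\beta=0.5$, away from the threshold.

\subsection{Fixation Without Noise or Attackers}
The same graphs are nearly extremal for ordinary DB selection. By \cite{Allen20}, a uniformly placed mutant of fitness $1+s$ fixes with probability $1/N+s(N_{\rm eff}-2)/(2N)+O(s^2)$, where
\[
N_{\rm eff}=\sum_v\pi_v\tau_v,\qquad \tau_v=1+\sum_jW_{vj}\tau_{vj},\qquad \sum_v\pi_v^2\tau_v=1 .
\]
Here $\pi_v=d_v/\sum_ud_u$, and $\tau_{vj}$ is the expected total number of jumps that walks from $v$ and $j$ make before meeting. The complete graph has $N_{\rm eff}=N$.

\begin{corollary}\label{cor:neff}
Every connected simple graph has $N_{\rm eff}\le N^2$, and infinitely many have $N_{\rm eff}\gtrsim N^2/\log^7N$.
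\end{corollary}
\begin{proof}
The upper bound follows from $\pi_v\ge N^{-2}$ and the last identity. For the lower bound take $G_0$ with $z=3$, which has order $N\asymp Ln^5$ and total degree $O(ML^2)$. The inequality $1-e^{-x}\le x$ gives $D_{vj}^\gamma\le\gamma\tau_{vj}$, so $\tau_v\ge\nu_v^\gamma/(2\gamma)$. By Lemma~\ref{lem:core}, $N_{\rm eff}\gtrsim S/(\gamma ML^2)\asymp L^2n^3$.
\end{proof}

\begin{remark}[Scope]
The constructions are asymptotic. The powers of the logarithm were not optimized, and no gain is claimed at $N=500$ and $\varepsilon=0.1$, the values simulated in \cite{Ren}. The results on the threshold concern weak selection, a common sensing error and randomly placed attackers. They give no guarantee against an adversary who chooses whom to compromise after seeing the graph.
\end{remark}

\section{Conclusion}\label{sec:concl}
This paper determined, up to polylogarithmic factors, how much the topology of a large imitating swarm can amplify the weak-selection shift of the majority-flip threshold under randomly placed attackers. For small $\varepsilon$ and $\beta$, the best factor is $\min\{\varepsilon^{-1/4},\beta^{-1/2}\}$ among regular graphs and $\min\{\varepsilon^{-1/3},\beta^{-1}\}$ among all connected simple graphs. The mean-field correction can thus underestimate the benefit of selection by an unbounded factor, even at fixed degree. The collision--range inequality shows that no topology in either class improves these exponents. The exact logarithmic factors and the behavior under strong selection remain open.

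\end{document}
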